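\documentclass[onecolumn,amsmath,amssymb,aps,prx,longbibliography]{revtex4-1}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Na}{N_{\rm annealing}}
\begin{document}

\title{Variational Neural Annealing and the Kikuchi Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Variational classical annealing searches for ground states by training an autoregressive network on its own samples while the temperature is lowered. Its success on glassy problems has rested on numerical evidence. Here we analyze its training dynamics for $p$-spin Hamiltonians with even $p\ge4$ and polynomially bounded energy scales. We use a single-layer network of degree $\ell$ with a randomized spin order and sign, trained by stochastic gradient descent with large batches. We prove that the network stays paramagnetic down to a spinodal temperature set by the top eigenvalue of the level-$\ell$ Kikuchi matrix, and then orders along the top of its spectrum. For planted Gaussian spin glasses and planted XORSAT on $N$ spins, the first principal component of its samples then gives a near-ground state in time $N^{O(\ell)}$. This holds along the Kikuchi tradeoff between time and signal strength, which is conjectured to be essentially optimal. We also prove that the samples themselves include near-ground states, with no post-processing. This takes polynomial time above a constant multiple of the spectral threshold (Gaussian couplings, $p\ge6$), and time $\exp(N^\gamma)$, for any $\gamma>0$, a polynomial factor below that threshold (both ensembles, $p\ge12$). Variational annealing can therefore cross a first-order transition without being adiabatic.
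\end{abstract}

\maketitle

\section{Introduction}

Systems of parity constraints and tensor estimation problems both lead to the search for low energy configurations of a $p$-spin Hamiltonian,
\begin{equation}
H(\sigma)=-\sum_{|E|=p}J_E\,\sigma_E,\qquad \sigma_E=\prod_{i\in E}\sigma_i ,
\label{eq:H}
\end{equation}
where $\sigma\in\{\pm1\}^N$ and $E$ runs over subsets of the $N$ sites. Throughout, $p=2k\ge4$ is a fixed even integer, and $E_G$ is the ground state energy.

Hibat-Allah, Inack, Wiersema, Melko and Carrasquilla~\cite{VNA} proposed to find ground states by slowly cooling the variational free energy of an autoregressive network~\cite{Wu}. In their experiments, this variational classical annealing (VCA) overtakes simulated annealing on several spin glasses, including a planted ensemble with a first-order transition. Their theoretical guarantee concerns the quantum variant, and it assumes a locally convex loss and an ansatz that can follow the exact state. They leave open how the architecture should be matched to the Hamiltonian. Later work found obstacles for autoregressive methods in glassy phases and at first-order transitions~\cite{Inack,Ciarella,Ghio}, and analyzed annealed variational inference for Gaussian mixtures~\cite{Fogliani}. These results do not tell us which hard instances VCA can solve with a network of a given size.

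Planted models make this question precise, because their algorithmic thresholds are well studied. Let $s$ be the squared signal-to-noise ratio of one coupling. The planted state controls the ground state once $s\gg N^{1-p}$. Langevin dynamics for the spherical model succeeds above $s\approx N^{-1}$. Below this scale it is trapped for a stretched-exponential time when started from the Gibbs measure of the noise~\cite{BGJ}. Spectral methods reach $s\asymp N^{-k}$ in polynomial time~\cite{MR,HSS}, which we call the spectral threshold. Averaging can bring local dynamics to that threshold, as argued in Ref.~\cite{BCR} and proved for time-averaged annealed chains in Ref.~\cite{DS}. Below it, the sum-of-squares and Kikuchi hierarchies give algorithms that run in time $N^{O(\ell)}$ when
\begin{equation}
s\ \ge\ C\,N^{-k}\,\ell^{\,1-k}\log N ,
\label{eq:tradeoff}
\end{equation}
for dense and for sparse couplings~\cite{RRS,WEM,Hastings,BHLM}. Up to logarithms, this tradeoff is conjectured to be optimal~\cite{WEM,KWB}, apart from noiseless parities, which yield to Gaussian elimination.

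In this paper, we show that VCA realizes this hierarchy, with the degree of a single-layer network as the level. Wein, El Alaoui and Moore~\cite{WEM} derived their spectral method from the Hessian of the Kikuchi approximation to the free energy, and suggested that other ways of minimizing that approximation might also work. We find that their matrix is also the energy Hessian of a true variational free energy, and we prove that annealing this free energy with sampled gradients finds its unstable directions (Theorem~1). The correlations of the samples then reveal a near-ground state throughout the range~\eqref{eq:tradeoff} (Theorem~2). Under stronger conditions on $s$ or on the running time, we prove that the network nucleates the planted phase and generates near-ground states by itself, even below the spectral threshold (Theorem~3). The training sees $H$ only through the energies of its samples. All three theorems require slow annealing and large batches.

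\section{Variational classical annealing}
\label{sec:VCA}

The network has one weight $W_S$ for each set $S$ of $\ell$ sites, so that $W\in\mathbb R^D$ with $D=\binom N\ell$. Let
\[
f_W(z)=\sum_{|S|=\ell}W_S\,z_S .
\]
To generate a configuration, we draw a mask $\omega=(\pi,\chi)$, made of a uniform order $\pi$ of the sites and a uniform sign $\chi$. We start from $z=0$ and visit the sites in the order $\pi$. At site $i$ we set $z_i=\sigma_i$, where
\begin{equation}
\Pr(\sigma_i=\pm1)=\frac{1\pm\tanh h_i}{2},\qquad h_i=\chi\,\partial_i f_W(z).
\label{eq:net}
\end{equation}
We write $q_{W,\omega}$ for the resulting normalized distribution and $q_W$ for its average over masks. For $\ell=2$ and a fixed mask, this is a one-layer network of the kind used in Ref.~\cite{Wu}. Random orders come from order-agnostic training~\cite{Uria}, and the sign makes $W$ and $-W$ equivalent.

The cost function is the variational free energy
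\begin{equation}
F(W,T)=\langle F_{\rm loc}\rangle_W,\qquad F_{\rm loc}=H(\sigma)+T\log q_{W,\omega}(\sigma),
\end{equation}
where the brackets average over $\omega$ and $\sigma$. It bounds the true free energy from above. One gradient step draws $N_s$ independent pairs $(\omega,\sigma)$ and uses the estimator of Refs.~\cite{Wu,VNA},
\begin{equation}
W\leftarrow W-\eta\,\widehat{\nabla F},\qquad
\widehat{\nabla F}=\overline{\psi\,\big(F_{\rm loc}-\overline{F_{\rm loc}}\big)},\qquad
\psi=\nabla_W\log q_{W,\omega}(\sigma),
\label{eq:sgd}
\end{equation}
where a bar denotes a batch mean. After $N_{\rm warmup}$ steps at $T_0$, we take $N_{\rm train}$ steps at each temperature $T_0(1-j/\Na)$, $0\le j<\Na$. We fix a constant $a\ge p$ and make the following assumptions throughout.
\begin{itemize}
\item \textbf{(A1)} $\max_\sigma|H(\sigma)|\le T_0\le 1/(2\eta)\le N^a$.
\item \textbf{(A2)} Initially $W=0$. The numbers $N_{\rm warmup}\ge0$ and $N_{\rm train}\ge1$ are arbitrary.
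\item \textbf{(A3)} The batch size and the total number of steps are at most $e^{N^2}$.
\end{itemize}

Each theorem specifies a radius $r$ that does not depend on the instance. Its conclusion concerns weights $W_*$, and holds for both of the following choices.
\begin{itemize}
\item \emph{Plain run.} $W_*$ is the first iterate with Euclidean norm $\|W\|\ge r$. The next training batch is then a batch from $q_{W_*}$.
\item \emph{Capped run.} $W$ is rescaled to norm $r$ whenever its norm exceeds $r$, and $W_*$ is the iterate at the end of annealing.
\end{itemize}
``With high probability'' means with probability tending to one as $N\to\infty$. Constants never depend on $N$ or $\ell$.

\section{Results}

\subsection{The spinodal of the network}

For $\ell\ge k$, the level-$\ell$ Kikuchi matrix~\cite{WEM} is the $D\times D$ matrix with entries $M_{SS'}=J_{S\triangle S'}$ if $|S\triangle S'|=p$, and zero otherwise. Define
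\[
\kappa=\frac{p}{\ell+k},\qquad A=\kappa M,\qquad \theta=\lambda_{\max}(A),\qquad d=\binom\ell k\binom{N-\ell}{k}.
\]
Our first result makes no assumption on how the couplings were generated.

\medskip\noindent\textbf{Theorem 1.} \emph{Fix $\gamma\in(0,1/10)$. For every sufficiently large constant $C_1$ there is a constant $C$ with the following property. Let $k\le\ell\le N/2$, $r=N^{-C_1\ell}$ and $\Na,N_s\ge N^{C\ell}$. For every Hamiltonian~\eqref{eq:H} with $\theta\ge N^{-a}$, with high probability, $\|W\|$ first reaches $r$ at a temperature in $[(1-\gamma)\theta,(1+\gamma)\theta]$, and}
\[
\langle W_*,AW_*\rangle\ge(1-\gamma)\,\theta\,\|W_*\|^2 .
\]

The temperature $\theta$ is thus the spinodal of the variational paramagnet. For $\ell<k$, the Hessian of $F$ at $W=0$ is $T$ times the identity (see Methods Sec.~\ref{sec:expansion}), so there is no spinodal at positive temperature. In this sense, degree $p/2$ is the smallest that matches the Hamiltonian.

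The spinodal also bounds the ground state energy from below. The unit vector $v_\sigma=(\sigma_S)_S/\sqrt D$ satisfies
\begin{equation}
\langle v_\sigma,Mv_\sigma\rangle=-d\binom Np^{-1}H(\sigma),
\label{eq:lift}
\end{equation}
and hence $E_G\ge-\binom Np\theta/(\kappa d)$. This is the Kikuchi refutation bound~\cite{WEM}, which can now be estimated from an annealing run.

\subsection{Planted spin glasses and XORSAT}

We now fix a hidden configuration $x\in\{\pm1\}^N$. We take the products $J_Ex_E$ to be independent and identically distributed, with mean $\mu\in(0,1]$, in one of two ensembles.
\begin{itemize}
\item \emph{Gaussian.} $J_Ex_E$ is normal with variance one, and $s=\mu^2$.
\item \emph{XORSAT.} Each $E$ carries a constraint $J_E=\pm1$ with probability $\varphi$, and $J_E=0$ otherwise. A constraint agrees with $x_E$ with probability $(1+b)/2$. Here $\mu=b\varphi$ and $s=b^2\varphi$.
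\end{itemize}
For these ensembles we take $T_0\ge N^p$, so that the first inequality of \textbf{(A1)} holds with high probability. We call $\sigma$ an \emph{$\epsilon$-solution} if
\[
|\langle\sigma,x\rangle|\ge(1-\epsilon)N\qquad\text{and}\qquad H(\sigma)-E_G\le\epsilon|E_G| .
\]

\medskip\noindent\textbf{Theorem 2.} \emph{For every $\epsilon>0$ there are constants $c,C_1,C$ with the following property. Let $k\le\ell\le cN$, let $s$ satisfy Eq.~\eqref{eq:tradeoff}, and take $r=N^{-C_1\ell}$ and $\Na,N_s\ge N^{C\ell}$. Form the matrix $\overline{\sigma\sigma^{\sf T}}$ from a batch drawn from $q_{W_*}$. In either ensemble, with high probability, the signs of its top eigenvector form an $\epsilon$-solution.}

\medskip
With the smallest allowed parameters, the total running time is $N^{O(\ell)}$. For XORSAT with fixed $b$, the condition asks for order $N(N/\ell)^{k-1}\log N$ constraints.

\subsection{Crossing the first-order transition}

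Theorem 2 extracts the solution from weak correlations. In practice, VCA returns the best configuration that it has sampled. The next result shows that this simpler output also succeeds.

\medskip\noindent\textbf{Theorem 3.} \emph{For every $\epsilon>0$ there are a constant $C$ and a radius $r$ such that, with high probability, a batch drawn from $q_{W_*}$ contains an $\epsilon$-solution in each of the following cases.}
\begin{itemize}
\item[(a)] \emph{The ensemble is Gaussian, $p\ge6$, $\ell=k$, $s\ge CN^{-k}$, and $\Na,N_s\ge N^C$.}
\item[(b)] \emph{The ensemble is Gaussian or XORSAT, $\log N\le\ell\le N^{1/50}$, $s\ge CN^{-k}\ell^{\,5-k}\log N$, $\Na\ge N^{C\ell}$, and $N_s\ge\exp(C\ell^{18})$.}
\end{itemize}

Case (a) runs in polynomial time and loses no logarithm relative to the spectral threshold. Its network has order $N^{p/2}$ weights, the square root of the number of couplings. In case (b), take $p\ge12$ and let $\ell$ be a small power of $N$. For any $\gamma>0$, this gives success in time $\exp(N^\gamma)$ at $s=N^{-k-\gamma'}$, for some $\gamma'>0$.

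These runs are far from adiabatic. In both cases $|E_G|\asymp\mu N^p$ and $\theta\asymp\mu N^k\ell^{k-1}\ll|E_G|/N$. At $T=2\theta$, the Boltzmann distribution has mean energy at most $E_G+TN\log2=(1-o(1))E_G$, while the network is still almost uniform. Just below $\theta$, the weights align with $(x_S)_S$. A rare fluctuation toward $x$ among the first spins then biases the next ones, and the bias grows until almost all remaining spins copy $x$. We prove this nucleation mechanism in Appendix~\ref{app:nucleation}.

\section{Conclusions and outlook}

We have shown that variational annealing of a single-layer autoregressive network carries out the Kikuchi spectral method at every level. On planted models, it can then cross a first-order transition by supercooling and nucleation. Neither step needs a convex loss or an ansatz that follows the Boltzmann distribution. What the architecture must supply is an unstable direction that is dominated by the signal.

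Our results have several limits. They concern stochastic gradient descent with large batches, whereas Ref.~\cite{VNA} used recurrent networks, Adam and small batches. They do not cover the two-body benchmarks of that work. They control the best sample or the principal component, and not the mean residual energy. They do not improve on the thresholds of specialized algorithms, and for the failure of local dynamics we rely on the evidence of Ref.~\cite{BGJ}. Finally, Theorem 3(b) loses powers of $\ell$ relative to Theorem 2. It would be interesting to remove this loss, to treat odd $p$, and to determine whether further training concentrates the network on the nucleated phase.

\section{Methods}

\subsection{Expansion around the paramagnet}
\label{sec:expansion}

Let $u$ be the uniform distribution, and let $\|\cdot\|_m$ be the $L^m(u)$ norm. Write
\[
F=\langle H\rangle_W+TK(W)-TN\log2,\qquad K(W)=\E_\omega{\rm KL}(q_{W,\omega}\|u),
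\]
and set $r_0=5^{-\ell}(9\log N)^{-(\ell-2)/2}$. All polynomials in $\sigma$ are multilinear.

\medskip\noindent\textbf{Lemma 1.} \emph{There is an absolute constant $C$ such that the following holds for $\ell\ge2$ and $\|W\|\le r_0$. If $P$ is a homogeneous polynomial of degree at most $2\ell$, the second and third derivatives of $\langle P\rangle_W$ in unit directions are bounded by $C^\ell\|P\|_2$. The third derivatives of $K$ in unit directions are bounded by $C^\ell$.}

\medskip\noindent\textbf{Proof:} It suffices to treat a fixed mask with $\chi=1$. Write $q$ for the distribution and $h^W$ for the vector of its $N$ logits. This vector is linear in $W$ and homogeneous of degree $\ell-1$ in $\sigma$. Also $\|h^W\|_2=\|f_W\|_2=\|W\|$, and
\begin{equation}
L\equiv\frac qu=\prod_i(1+\sigma_i\tanh h_i^W)=\exp\Big(f_W-\sum_i\log\cosh h_i^W\Big).
\label{eq:L}
\end{equation}

We first prove that every homogeneous polynomial $P$ of degree at most $2\ell$, with values in a Euclidean space, satisfies
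\begin{equation}
\E_q|P|^8\le C^\ell\|P\|_2^8 .
\label{eq:moments}
\end{equation}
The hypercontractive inequality~\cite{OD} states that $\|P\|_m\le(m-1)^{\deg P/2}\|P\|_2$ for $m\ge2$. It extends to vector values by Minkowski's inequality. Take $m=3y$ with $1\le y\le9\log N$. Markov's inequality and the choice of $r_0$ give
\[
u\big(|h^W|^2>y\ell\big)\le e^{-3y\ell},\qquad u\big(|P|>(9y)^\ell\|P\|_2\big)\le e^{-3y\ell}.
\]
Define $\tilde q$ by setting the logits to zero from the first site at which their running sum of squares would exceed $y\ell$. Then $\tilde q=q$ pointwise on $\{|h^W|^2\le y\ell\}$, so both give the same mass to the complement of this set. Let $t_i$ be the hyperbolic tangents of the modified logits. Under $u$, the partial products of $(1+\sigma_it_i)^2/(1+t_i^2)$ form a martingale with mean one. Hence $\E_u(\tilde q/u)^2\le e^{y\ell}$. Applying the Cauchy--Schwarz inequality to the two events above, we get
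\[
q\big(|P|>(9y)^\ell\|P\|_2\big)\le2e^{-y\ell}.
\]
We sum over the integers $y\le\lceil8\log N\rceil$ and use $|P|\le N^\ell\|P\|_2$ beyond that range. This proves Eq.~\eqref{eq:moments}.

By Eq.~\eqref{eq:L}, $|\log L|\le|f_W|+|h^W|^2$. The first three derivatives of $\log L$, in directions $U_1,U_2,U_3$, are bounded respectively by
\[
|f_{U_1}|+|h^W||h^{U_1}|,\qquad |h^{U_1}||h^{U_2}|,\qquad 2|h^{U_1}||h^{U_2}||h^{U_3}| .
\]
Each derivative of $\E_u[LP]$ or $\E_u[L\log L]$ of order at most three is therefore bounded by a fixed number of $q$-expectations of products of at most eight such polynomial factors. H\"older's inequality and Eq.~\eqref{eq:moments} finish the proof. \hfill$\square$

\medskip
The term of $L$ that is linear in $W$ vanishes on averaging over $\chi$. The quadratic term is $\frac12\sum W_SW_{S'}\sigma_{S\triangle S'}$, summed over ordered pairs of sets whose last elements in the order $\pi$ differ. This happens exactly when the last element of $S\cup S'$ lies in $S\triangle S'$. For nonempty $E$, it follows that
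\begin{equation}
\langle\sigma_E\rangle_W=\frac{|E|}{2\ell+|E|}\sum_{S\triangle S'=E}W_SW_{S'}+\text{(higher orders)}.
\label{eq:corr}
\end{equation}
The Hessian of $\langle H\rangle_W$ at zero is thus $-A$, and it vanishes if $\ell<k$. The Hessian of $K$ at zero is the Fisher matrix $\E_u[\sigma_S\sigma_{S'}]$, which is the identity. For $\ell\ge k$, Lemma 1 gives
\begin{equation}
\|\nabla F(W,T)-(T-A)W\|\le C^\ell\,(\|H\|_2+T)\,\|W\|^2\qquad(\|W\|\le r_0).
\label{eq:lin}
\end{equation}

\subsection{Annealing through the spinodal}

\noindent\textbf{Lemma 2.} \emph{Let $0<2g\le T_1\le\theta-2g$, and suppose that $A$ has no eigenvalue in $(T_1-2g,T_1+2g)$. Let $P_\pm$ project onto the eigenvalues above and below this interval. Suppose that $\delta\le1/100$, $r\le r_0$, and}
\begin{equation}
\|\nabla F(W,T)-(T-A)W\|\le\delta g\,(1+T/\theta)\,\|W\|\qquad(\|W\|\le r,\ 0\le T\le T_0).
\label{eq:hyp}
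\end{equation}
\emph{If $g,\delta,r\ge N^{-a'\ell}$ for a constant $a'$, there is a constant $C$ such that the following holds with high probability for $\Na,N_s\ge N^{C\ell}$. The norm of $W$ first reaches $r$ at a temperature in $[T_1-g,\theta+g]$, and in both runs}
\[
r/2\le\|W_*\|\le3r,\qquad\|P_-W_*\|\le8\delta\|W_*\| .
\]

\noindent\textbf{Proof:} We write $\Pi$ for quantities $N^{O(\ell)}$ whose exponents depend only on $p,a,a'$. Since $\langle W,MW\rangle=-\E_u[Hf_W^2]$, we have $\|A\|\le T_0$. Hence the matrix $1-\eta(T-A)$ is positive semidefinite.

For $\|W\|\le r$, both $\psi$ and $F_{\rm loc}$ are bounded by $\Pi$. Moreover,
\begin{equation}
\widehat{\nabla F}=\overline{\psi(F_{\rm loc}-F)}-\overline\psi\,\big(\overline{F_{\rm loc}}-F\big),
\label{eq:split}
\end{equation}
where the first term has mean $\nabla F$ and both factors of the second have mean zero. By Hoeffding's inequality, there is $\xi=\Pi/\sqrt{N_s}$ such that $\|\widehat{\nabla F}-\nabla F\|\le\xi$, except with probability $e^{-N^3}$ per step. By \textbf{(A3)}, with high probability every step taken from the ball of radius $r$ has the form
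\[
W'=\big(1-\eta(T-A)\big)W+\eta e,\qquad\|e\|\le\delta g(1+T/\theta)\|W\|+\xi ,
\]
before any cap is applied. Set $r_1=4\xi/(\delta g)$, which is below $r/10$ for large $C$. Such a step satisfies $\|W'\|\le2\|W\|+r_1$. We call the steps with $|T-T_1|\le g$ the window. There are at least $2g\Na/T_0-1$ of them.

\emph{Step 1 (high temperature).} For $T\ge\theta+g$, we have $\|W'\|\le(1-\eta g/2)\|W\|+\eta\xi$. Thus $\|W\|\le2\xi/g$ in this range.

\emph{Step 2 (the lower modes stay small).} Let $\alpha=\|P_+W\|$, $\beta=\|P_-W\|$ and $c=1+\eta(T_1-2g-T)\ge0$. For $T\le\theta+g$,
\begin{equation}
\alpha'\ge(c+4\eta g)\alpha-\eta\|e\|,\qquad\beta'\le c\beta+\eta\|e\|,\qquad\|e\|\le3\delta g\|W\|+\xi .
\label{eq:ab}
\end{equation}
Put $Q=\beta-3\delta\alpha$, so that $\|W\|\le Q+2\alpha$. Then $Q'\le(c+6\delta\eta g)Q+2\eta\xi$. While $T\ge T_1-g$, the coefficient of $Q$ is at most $1-\eta g/2$. Hence the bound $Q\le4\xi/g=\delta r_1$ persists, and the cap preserves it. Up to the end of the window, therefore,
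\begin{equation}
\|W\|\ge r_1\quad\Longrightarrow\quad\beta\le4\delta\|W\|\le8\delta\alpha .
\label{eq:cone}
\end{equation}

\emph{Step 3 (sampling noise starts the instability).} We use a second-moment argument of the kind familiar from stochastic approximation~\cite{Pemantle}, without conditioning on the event above. Let $\hat v$ be a top unit eigenvector of $A$, and $y=\langle\hat v,W\rangle$. At $W=0$, the variable $\langle\hat v,\psi\rangle(F_{\rm loc}-F)$ equals $\chi f_{\hat v}H$. Its variance is
\[
\E_u[H^2f_{\hat v}^2]\ge(\E_u[Hf_{\hat v}^2])^2=(\theta/\kappa)^2\ge\theta^2 .
\]
For $\|W\|\le2r_1$, this variable and $L$ differ from their values at zero by at most $\Pi r_1$. The variance therefore remains above $\theta^2/2$.

For such $W$ in the window, Eqs.~\eqref{eq:lin} and~\eqref{eq:split} give
\[
y'=(1+\tau)y-\eta U-\eta V,\qquad\tau=\eta(\theta-T)\ge\eta g .
\]
Conditionally on the past, $U$ is centered with variance at least $\theta^2/(2N_s)$, and $\E V^2\le\Pi/N_s^2$. The conditional variance of $y'$ is thus at least $\eta^2\theta^2/(4N_s)$. Its squared conditional mean is at least $y^2-\eta^2(\E V)^2/\tau$. For large $C$, we conclude that
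\[
\E[y'^2\mid\text{past}]\ge y^2+\frac{\eta^2\theta^2}{8N_s}.
\]
If $\|W\|\le2r_1$ at the start of the window, stop when $\|W\|>2r_1$ or when the window ends. At that time $\E y^2\le\Pi/N_s$. Indeed, $\|W\|\le5r_1$ outside an event of probability at most $e^{N^2-N^3}$, and $\|W\|\le\Pi$ always. By optional stopping, the expected number of steps is at most $\Pi$. With high probability, $\|W\|$ therefore exceeds $2r_1$ within the first $N\Pi$ steps of the window.

\emph{Step 4 (growth).} At that time, Eq.~\eqref{eq:cone} gives $\alpha\ge r_1$ and $\beta\le8\delta\alpha$. These conditions imply $\|e\|\le8\delta g\alpha$. For every $T\le T_1+g$, Eq.~\eqref{eq:ab} then gives
\[
\alpha'\ge(c+\tfrac72\eta g)\alpha\ge(1+\eta g/2)\alpha,\qquad\beta'\le8\delta(c+\eta g)\alpha\le8\delta\alpha' .
\]
Both conditions persist, and the norm reaches $r$ within $O(\log N_s/(\eta g))\le\Pi$ further steps. For large $C$, this is well inside the window. The claim for the plain run follows from Eq.~\eqref{eq:cone}, which also covers an exit before the window. In the capped run, $\alpha\ge r/2$ and $\beta\le8\delta\alpha$ hold from this time to the end. \hfill$\square$

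\medskip\noindent\textbf{Proof of Theorem 1:} The interval $[(1-\gamma/2)\theta,\theta]$ contains an open interval free of eigenvalues, of length $4g=\gamma\theta/(2D+2)$. Let $T_1$ be its center, and set $\delta=\gamma\theta/(100T_0)$. For large $C_1$, Eq.~\eqref{eq:lin} implies Eq.~\eqref{eq:hyp}. Lemma 2 gives the temperature range. It also gives a Rayleigh quotient of at least $(1-\gamma/2)\theta-128\delta^2T_0\ge(1-\gamma)\theta$. \hfill$\square$

\subsection{The planted Kikuchi matrix}

This subsection adapts the noise estimate and the voting matrix of Ref.~\cite{WEM}. Replacing $\sigma_i$ by $x_i\sigma_i$ and $W_S$ by $x_SW_S$, we assume from now on that $x=\one$. Write $v=v_x$ and $M=\mu M_0+Z$. Here $M_0$ is the Kikuchi matrix with all couplings equal to one, so that $M_0v=dv$.

\emph{The noise.} We have $Z=\sum_E(J_E-\mu)M^E$, where $M^E$ is the indicator matrix of $S\triangle S'=E$. These matrices satisfy $\|M^E\|\le1$ and $\sum_E(M^E)^2=d\,I$. The matrix Gaussian and Bernstein inequalities~\cite{Tropp} bound $\Pr(\|Z\|\ge t)$ by $2De^{-t^2/(2d)}$ and by $2De^{-t^2/(2\varphi d+4t/3)}$ in the two ensembles. Also $d\asymp(\ell N)^k$ for $k\le\ell\le N/2$. For $R\ge1$ it follows that, with high probability,
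\begin{equation}
s\ge R\,N^{-k}\ell^{\,1-k}\log N\quad\Longrightarrow\quad\|Z\|\le C\mu d/\sqrt R .
\label{eq:noise}
\end{equation}

\emph{Overlap controls energy.} Suppose that $\|Z\|\le\gamma\mu d$, with $\gamma\le1/10$. By Eq.~\eqref{eq:lift}, every energy differs from its mean over the couplings by at most $\gamma\mu\binom Np$. If $|\langle\sigma,x\rangle|\ge(1-\gamma')N$, that mean is at most $-(1-p\gamma')\mu\binom Np$. Hence $H(\sigma)-E_G=O(\gamma+\gamma')|E_G|$. In Theorems 2 and 3 it therefore suffices to prove the overlap bound.

\emph{The signal.} For an $(\ell-1)$-set $I$, let $w^I\in\mathbb R^N$ have entries $W_{I\cup\{i\}}$ for $i\notin I$, and zero otherwise. The matrix $\rho=\sum_Iw^I(w^I)^{\sf T}$ is positive semidefinite, with trace $\ell\|W\|^2$. We claim that
\begin{equation}
\frac{\langle W,M_0W\rangle}{d}\le\frac{\langle x,\rho x\rangle}{\ell(N-\ell+1)}+O(1/N)\|W\|^2 .
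\label{eq:down}
\end{equation}
Define $(L_jW)_I=\sum_{S\supseteq I}W_S$ for $|I|=\ell-j$. Then $\|L_1W\|^2=\langle x,\rho x\rangle$ and $\|L_1\|^2=\ell(N-\ell+1)$. The matrix $L_k^{\sf T}L_k-M_0$ has nonnegative entries, and its row sums are $\binom\ell k\sum_{i<k}\binom ki\binom{N-\ell}i=O(d/N)$. Also, $L_k$ is a multiple of the product of an inclusion matrix with $L_1$. Both factors attain their norms on constant vectors, so $\|L_kW\|/\|L_k\|\le\|L_1W\|/\|L_1\|$. This proves Eq.~\eqref{eq:down}.

The matrix $L_1^{\sf T}L_1-\ell$ is the adjacency matrix of the Johnson graph, whose second eigenvalue is $(\ell-1)(N-\ell-1)-1$~\cite{BH}. For $\ell\le cN$, Eq.~\eqref{eq:down} thus gives
\begin{equation}
\langle W,M_0W\rangle\le\Big(1-\frac1{2\ell}\Big)d\,\|W\|^2\qquad(W\perp v).
\label{eq:gap}
\end{equation}

\medskip\noindent\textbf{Proof of Theorem 2:} Fix a small $\gamma$ and take $c\le\gamma$. By Eq.~\eqref{eq:noise}, we may assume that $\|Z\|\le\gamma\mu d$. Then $\theta\ge(1-\gamma)\kappa\mu d\ge N^{-p}$, and Theorem 1 gives $\langle W_*,M_0W_*\rangle\ge(1-3\gamma)d\|W_*\|^2$.

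Let $\hat\rho=\rho/(\ell\|W_*\|^2)$ and $\hat x=x/\sqrt N$. By Eq.~\eqref{eq:down}, $\langle\hat x,\hat\rho\hat x\rangle\ge1-5\gamma$. Since $\hat\rho$ is positive semidefinite with trace one, it is within $\sqrt{10\gamma}$ of $\hat x\hat x^{\sf T}$ in Frobenius norm. Its off-diagonal part $\hat\rho_{\rm off}$ is within $\sqrt{10\gamma}+N^{-1/2}$.

Equation~\eqref{eq:corr} with $|E|=2$, Lemma 1 and Hoeffding's inequality show that, in operator norm,
\[
\overline{\sigma\sigma^{\sf T}}=I+\frac{2\ell}{\ell+1}\|W_*\|^2\hat\rho_{\rm off}+O\big(Ne^{O(\ell)}r^3+N^2/\sqrt{N_s}\big).
\]
The error is $o(r^2)$ if $C_1$, and then $C$, are large. The top eigenvector is therefore within $O(\sqrt\gamma)$ of $\pm\hat x$, and its signs differ from $\pm x$ at $O(\gamma N)$ sites. \hfill$\square$

\subsection{From aligned weights to low energy samples}

The remaining ingredient is proved in Appendix~\ref{app:nucleation}. It allows an error of arbitrary direction in the weights.

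\medskip\noindent\textbf{Lemma 3.} \emph{Fix $\epsilon\in(0,1/10)$ and let $\ell\ge3$. Set $w=\|W\|$, $\Omega=w^{-1/(\ell-2)}$ and $\delta_0=\epsilon^2/(1000\ell)$. Suppose that}
\[
30\ell^4/\epsilon^2\le\Omega\le N^{1/10},\qquad\|W-\langle W,v\rangle v\|\le\delta_0w .
\]
\emph{For large $N$, a sample from $q_W$ has $\langle\sigma,x\rangle\ge(1-3\epsilon)N$ with probability at least $\exp(-C_\epsilon\ell^{10}\Omega^2)$.}

\medskip\noindent\textbf{Proof of Theorem 3:} Set
\[
\theta_0=\kappa\mu d,\qquad T_1=\Big(1-\frac1{4\ell}\Big)\theta_0,\qquad g=\frac{\theta_0}{16\ell},\qquad\delta=\delta_0/9 .
\]
Suppose that $\kappa\|Z\|\le\delta g$ and that Eq.~\eqref{eq:hyp} holds. By Eq.~\eqref{eq:gap}, $A$ has one eigenvalue above $T_1+2g$, and all the others are below $T_1-2g$. Since $\|(A-\theta_0)v\|\le\delta g$, we have $\|P_+-vv^{\sf T}\|=\|P_-v\|\le\delta$. Lemma 2 then shows that $W_*$ satisfies the alignment condition of Lemma 3. It remains to check the two suppositions and the size of $\Omega$.

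\emph{Case (b).} Equation~\eqref{eq:noise} with $R=C\ell^4$ bounds $Z$ as required. Take $r=(C_2\ell^4)^{-(\ell-2)}$ with $C_2=100/\epsilon^2$. Since $\ell\ge\log N$, we have $r\le r_0$, and $e^{O(\ell)}r$ is smaller than any power of $1/N$. Thus Eq.~\eqref{eq:lin} implies Eq.~\eqref{eq:hyp}. Lemma 3 applies with $C_2\ell^4/3\le\Omega\le2C_2\ell^4$, so each sample succeeds with probability $\exp(-O(\ell^{18}))$.

\emph{Case (a).} Take $r=r_0$. Then $\Omega\asymp\sqrt{\log N}$, so each sample succeeds with probability $N^{-O(1)}$. At this radius Eq.~\eqref{eq:lin} is too weak, and we treat the noise separately. Write $H=\E H+H_0$, and consider the centered Gaussian process
\[
\mathcal G(W,U)=\nabla^2\langle H_0\rangle_W[U,U],\qquad\|W\|\le r_0,\quad\|U\|\le1 .
\]
The standard deviation of a linear functional of $H_0$ is its supremum over homogeneous polynomials $P$ of degree $p$ with $\|P\|_2=1$. By Lemma 1, $\mathcal G$ therefore has bounded variance, and its increments have standard deviation $O(\|W-W'\|+\|U-U'\|)$. The Sudakov--Fernique comparison with a linear process on $\mathbb R^{2D}$, followed by Gaussian concentration~\cite{Vershynin}, gives $\sup|\mathcal G|=O(\sqrt D)$ with high probability.

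At $W=0$, this shows that $\|Z\|=O(\sqrt D)$. It also bounds the contribution of $H_0$ to the left side of Eq.~\eqref{eq:hyp} by $O(\sqrt D)\|W\|$. Since $\|\E H\|_2=O(\theta_0)$, Eq.~\eqref{eq:lin} applied to $\E H$ bounds the rest by $O(r_0)(\theta_0+T)\|W\|$. Finally, $r_0\to0$ and $g\asymp\theta_0\asymp\sqrt s\,N^k$. Both suppositions therefore hold when $s\ge CN^{-k}$ with $C$ large.

In each case, the stated batch size yields a successful sample with high probability. Rescaling $\epsilon$ completes the proof. \hfill$\square$

\appendix
\section{Nucleation in the autoregressive sampler}
\label{app:nucleation}

We prove Lemma 3 in the gauge $x=\one$. At the cost of a factor $1/2$, we condition on the favorable sign and absorb it into $W$. Then $W=w_1v+\Delta$, with $w/2\le w_1\le w$ and $\|\Delta\|\le\delta_0w$. The hypotheses imply $\ell\le N^{1/40}$. Set
\[
\zeta=\frac\epsilon\ell,\quad\Lambda=\frac{10\ell^4}{\epsilon^2}\le\frac\Omega3,\quad t_0=\Big\lceil\frac{\zeta^2N}{100}\Big\rceil,\quad t_1=\lfloor(1-\epsilon)N\rfloor,\quad h_0=\frac{10^8\ell\,\Omega}{\zeta^4\sqrt N}=o(1).
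\]

\emph{Step 1 (a weak guiding field).} Let $\nu$ be the law of the sampling process when $h_0$ is added to every logit. Each step contributes at most $h_0^2/2$ to its relative entropy with respect to the original process. By data processing, an event of $\nu$-probability at least $1/2$ has original probability at least $\frac14\exp(-Nh_0^2)$. Since $Nh_0^2=O_\epsilon(\ell^{10}\Omega^2)$, it suffices to obtain the overlap with $\nu$-probability $1/2$. We work under $\nu$ from now on.

Let $z_t$ be the partial configuration after $t$ steps. Write $X_t=\langle\one,z_t\rangle/\sqrt N$, and let $n_t$ count the entries of $z_t$ equal to $-1$. Let $Y_j(t)=\nabla^{\ell-j}f_\Delta(z_t)$, with the Frobenius norm. This tensor is homogeneous of degree $j$ in $z_t$, and $\|Y_0\|=\sqrt{\ell!}\,\|\Delta\|$. The logit of an unassigned site $i$ is $G_t+Y_{\ell-1}(t)_i$, where
\[
G_t=h_0+w_1D^{-1/2}e_{\ell-1}(z_t)
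\]
and $e_j$ is the $j$th elementary symmetric polynomial. Let $m_t$ be the vector of hyperbolic tangents of these logits, with zeros at the assigned sites.

Put $\gamma_t=\max(\tanh G_t,0)$ and $\alpha_t=\gamma_t/(N-t)$. We call step $t$ \emph{regular} if
\[
\|m_t-\gamma_t(\one-z_t)\|\le\zeta\gamma_t\sqrt N .
\]
We compare the process with two predictable, nondecreasing sequences,
\begin{align*}
R_{t+1}&=(1-\alpha_t)R_t+\alpha_t\sqrt N,&R_0&=0,\\
B_{t+1}&=(1-\alpha_t)B_t+\alpha_t(1+\zeta)\sqrt N,&B_0&=\zeta\Lambda .
\end{align*}
They satisfy $B_t\le(1+\zeta)R_t+\zeta\Lambda$.

\emph{Step 2 (fluctuations).} We construct an event of probability at least $3/4$ on which the following holds. If $t\le t_1$ and all steps before $t$ are regular, then
\begin{equation}
|X_t-R_t|\le\zeta(R_t+\Lambda),\qquad\|Y_j(t)\|\le\Big(1+\frac j\ell\Big)\|Y_0\|\frac{B_t^j}{j!}\quad(0\le j<\ell).
\label{eq:fluct}
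\end{equation}
We use summation by parts in the following form. A sum of vectors with nondecreasing weights in $[0,1]$ has norm at most twice the largest norm of an unweighted partial sum.

At a regular step, the conditional mean of $X_{t+1}$ is within $\alpha_t\zeta\sqrt N$ of $(1-\alpha_t)X_t+\alpha_t\sqrt N$. The martingale part of $X$ has total variance at most one. By Doob's inequality, it stays below $\zeta\Lambda/2$ in absolute value, except with probability $4/(\zeta\Lambda)^2$. Solving the recursion gives the first bound in Eq.~\eqref{eq:fluct}.

For the second bound, we may assume $\Delta\ne0$. By multilinearity, assigning site $i$ changes $Y_j$ by exactly $\sigma_i\partial_iY_j$. Also,
\[
\sum_i\|\partial_iY_j\|^2=\|Y_{j-1}\|^2,\qquad\sum_iz_i\,\partial_iY_j=jY_j .
\]
The next site is uniform among the $N-t$ unassigned ones. At a regular step, the conditional mean of $Y_j(t+1)$ is therefore $(1-j\alpha_t)Y_j(t)$ plus a tensor of norm at most $\alpha_t(1+\zeta)\sqrt N\|Y_{j-1}(t)\|$. For $\hat Y_j=j!\,Y_j/(\|Y_0\|B^j)$, this reads
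\[
\hat Y_j(t+1)=a_t\hat Y_j(t)+a_t'V_t+\xi_{j,t},\qquad\|V_t\|\le\|\hat Y_{j-1}(t)\| .
\]
Here $\xi_{j,t}$ is a martingale difference and $a_t,a'_t\ge0$. By convexity,
\[
a_t+a_t'=\frac{B_t^j+jB_t^{j-1}(B_{t+1}-B_t)}{B_{t+1}^j}\le1 .
\]
At every step $t<t_1$, the conditional second moment of $\xi_{j,t}$ is at most $\ell^2\|\hat Y_{j-1}(t)\|^2/(\epsilon N\zeta^2\Lambda^2)$. Replace $\xi_{j,t}$ by zero when $\|\hat Y_{j-1}(t)\|>2$. By Doob's inequality, the partial sums for all $j$ then stay below $1/(2\ell)$ in norm, except with probability $16\ell^5/(\epsilon\zeta^2\Lambda^2)$.

We have $\|\hat Y_0\|=1$, and $\hat Y_j(0)=0$ for $j\ge1$. Induction on $j$ now gives $\sup\|\hat Y_j\|\le\sup\|\hat Y_{j-1}\|+1/\ell$, with suprema taken up to time $t$. This proves Eq.~\eqref{eq:fluct}. The two exceptional probabilities sum to less than $1/4$.

We need one more event. Call a step \emph{saturated} if its conditional probability of producing $-1$ is at most $\zeta^2/400$. By Markov's inequality, with probability at least $9/10$, the saturated steps produce at most $\zeta^2N/40$ negative spins. The rest of the proof is deterministic on the intersection of the two events.

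\emph{Step 3 (the signal dominates the logits).} Assume that $t\le t_1$ and that all steps before $t$ are regular. We show that
\begin{equation}
G_t\ge\frac{h_0}2,\qquad\|Y_{\ell-1}(t)\|\le16\delta_0\sqrt N\,G_t,\qquad\sqrt N\,G_t\ge\frac{R_t^2}{8\ell\Omega}\ \text{ if }R_t\ge\ell\Omega .
\label{eq:logit}
\end{equation}
The numbers $P_j=j!\,e_j(z_t)$ obey $P_{j+1}=\sqrt NX_tP_j-j(t-j+1)P_{j-1}$. By induction, $|P_j|\le N^{j/2}(|X_t|+\sqrt\ell)^j$ for $j\le\ell$. If $X_t\ge2\ell$, the same recursion shows that each ratio $P_{j+1}/(\sqrt NX_tP_j)$ with $j<\ell$ is at least $1-1/(2\ell)$. In that case $P_j\ge\frac12(\sqrt NX_t)^j$. We also use
\[
\frac{N^\ell}{4\,\ell!}\le D\le\frac{N^\ell}{\ell!},\qquad\ell^{-(\ell-2)/2}\le c_\ell\equiv\frac{\sqrt{\ell!}}{(\ell-1)!}\le\frac32,\qquad\|Y_{\ell-1}(t)\|\le2\delta_0w\,c_\ell B_t^{\ell-1}.
\]

If $R_t\le\Lambda$, then $|X_t|+\sqrt\ell$ and $B_t$ are at most $\Omega$. Since $w\Omega^{\ell-1}=\Omega$, we get $\sqrt N|G_t-h_0|\le3\Omega$ and $\|Y_{\ell-1}(t)\|\le3\delta_0\Omega$. These bounds imply Eq.~\eqref{eq:logit}.

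If $R_t\ge\Lambda$, then $X_t\ge(1-2\zeta)R_t$ and $B_t\le(1+2\zeta)R_t$. Hence $B_t^{\ell-1}$ and $R_t^{\ell-1}$ are both at most $2X_t^{\ell-1}$. Equation~\eqref{eq:logit} now follows from
\[
\sqrt N(G_t-h_0)\ge\frac w4c_\ell X_t^{\ell-1}\ge\frac{R_t}8\Big(\frac{R_t}{\sqrt\ell\,\Omega}\Big)^{\ell-2}.
\]

\emph{Step 4 (runaway growth).} We follow the process for as long as the steps are regular. For $t\le2t_0$, we have $R_t\le\sqrt N/2$, and hence
\[
R_{t+1}-R_t\ge\frac{\min(1,G_t)}{4\sqrt N}.
\]
The bound $G_t\ge h_0/2$ gives $R_{t_0}\ge y_0\equiv10^5\ell\Omega/\zeta^2$. By Eq.~\eqref{eq:logit}, passing from $y\ge y_0$ to $2y$ takes at most $1+4y\sqrt N+32\ell\Omega N/y$ steps. Summing over the values $y=2^iy_0\le N^{2/5}$ gives at most $O(N^{9/10})+64\ell\Omega N/y_0\le t_0$ steps. Thus $R_t\ge N^{2/5}$ for $t\ge2t_0$, and Eq.~\eqref{eq:logit} gives $G_t\ge\log N$.

At most $1024\delta_0^2N$ sites have $|Y_{\ell-1}(t)_i|>G_t/2$. For $t\ge2t_0$, the probability of producing $-1$ is therefore at most $1024\delta_0^2/\epsilon+1/N\le\zeta^2/400$. These steps are saturated, so
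\begin{equation}
n_t\le2t_0+\zeta^2N/40\le\zeta^2N/16 .
\label{eq:minus}
\end{equation}

\emph{Step 5 (closing the induction).} For $G>0$ and real $y$,
\[
|\tanh(G+y)-\tanh G|\le6\,\frac{|y|}G\tanh G .
\]
For $G\le1$, this follows from the Lipschitz bound. For $G\ge1$, bound the left side by $|y|/\cosh^2(G/2)\le|y|/G$ if $|y|\le G/2$, and by $2\le4|y|/G$ otherwise.

The indicator vector of the unassigned sites differs from $\one-z_t$ by a vector of norm $2\sqrt{n_t}$. Equations~\eqref{eq:logit} and~\eqref{eq:minus} thus give
\[
\|m_t-\gamma_t(\one-z_t)\|\le\gamma_t\big(96\delta_0\sqrt N+2\sqrt{n_t}\big)\le\zeta\gamma_t\sqrt N .
\]
Step $t$ is therefore regular whenever all earlier steps are, and Eq.~\eqref{eq:minus} holds at $t_1$. At most $\epsilon N+1$ spins remain, so the final overlap is at least $(1-3\epsilon)N$. \hfill$\square$

\end{document}
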